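# On the Strength of the Best D.C. Underestimators for Quadratic Programming over Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two lower bounds for the minimum of a nonconvex quadratic function over a polytope defined by $m$ inequalities. Anstreicher showed that "D.C." underestimators, which replace rank-one concave terms by their secants, never improve on the doubly nonnegative (DNN) relaxation. We determine how much the best such underestimator can lose. When both bounds are measured from the maximum of the objective, their ratio is at most $\sqrt{2m}$, and a ratio of $(1-o(1))\sqrt{2m}$ occurs for concave problems on which the DNN bound is exact. Over polytopes with Minkowski asymmetry at most $\kappa$, the supremum of the ratio is exactly $1+\kappa^2/4$ for $1\le\kappa\le2$ and $\kappa$ for $\kappa\ge2$. In particular it is $5/4$ for centrally symmetric polytopes. Finally, deciding whether the two bounds agree is NP-hard, even on a simplex.

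**Keywords:** Nonconvex quadratic programming, D.C. decomposition, semidefinite programming, reformulation-linearization technique, Ramsey graph

## 1 Introduction

The subject of this paper is the quadratic program

$$
\text{(QP)}\qquad z^*=\min\{f(x)\,:\,Ax\le b\},\qquad f(x)=x^TQx+c^Tx+c_0,
$$

where $f$ is nonconstant, $Q$ is symmetric, and $A$ is $m\times n$ with nonzero rows $a_i^T$. Any bounds on the variables are counted among the $m$ inequalities. The feasible set $\mathcal F$ is always taken to be bounded, with nonempty interior.

For $v\in\mathbb R^n$ let $l(v)$ and $u(v)$ be the minimum and maximum of $v^Tx$ on $\mathcal F$, and put

$$
g_v(x)=(v^Tx-l(v))(u(v)-v^Tx).
$$

A *D.C. underestimator* is a convex function of the form $f_\alpha=f-\sum_j\alpha_jg_{v_j}$ with $\alpha\ge0$. It is obtained by splitting the concave terms $-\alpha_j(v_j^Tx)^2$ off from $f$ and replacing each by its secant. Zheng, Sun and Li [17] showed that for given directions $v_j$ the best multipliers can be found by semidefinite programming. Let $z_{\rm DC}$ be the supremum of $\min_{\mathcal F}f_\alpha$ over all choices of directions and multipliers.

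Anstreicher [1] proved that $z_{\rm DC}\le z_{\rm DNN}$, where $z_{\rm DNN}$ is the bound obtained from semidefiniteness and the constraints of the reformulation-linearization technique (RLT) [14]. We ask whether this theorem has a converse: if the directions are chosen as well as possible, how far behind can the D.C. bound be? As is customary for nonconvex QP [15, 16], we measure bounds from $\bar z=\max_{\mathcal F}f$, and study the ratio

$$
\rho=\frac{\bar z-z_{\rm DC}}{\bar z-z_{\rm DNN}}\ \ge 1 .
$$

When the DNN bound is exact, $\rho-1$ is the error of the best D.C. bound divided by the range of $f$.

The comparison in [1] also allows quadratic constraints, each convexified separately, but in that setting no finite ratio is possible. Consider minimizing $x^2-x$ on $[0,1]$ subject to $x-x^2\le0$. Then $z_{\rm DNN}=\bar z=0$, while separate convex underestimators give a bound of at most $-1/4$. We therefore treat linear constraints only.

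Besides [1], the closest work concerns Bomze's D.C. bound on the simplex [6], which handles the concave part differently. Anstreicher and Burer [2] showed that it is dominated by the DNN bound. Ao and Xia [3] recently sharpened this for stable set problems, and asked when optimized D.C. bounds match semidefinite bounds on more general problems. There are also guarantees for semidefinite bounds relative to $z^*$, on the box [16] and on intersections of concentric ellipsoids [12]. We know of no earlier quantitative converse to the theorem of [1].

In Section 2 we express $z_{\rm DC}$ as the value of a convex relaxation. In Section 3 we prove that $\rho\le\sqrt{2m}$, using at most $2m$ directions, and give a second guarantee in terms of the asymmetry of $\mathcal F$. In Section 4 we show that the second guarantee is best possible and that the first is asymptotically best possible, including its constant. The latter construction is based on Ramsey graphs. In terms of the dimension alone we determine the worst case only to within a factor of order $\log n$. Section 5 treats the box and the simplex.

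**Notation** We write $\Sigma\succeq0$ for positive semidefiniteness, $Q\bullet\Sigma$ for the trace inner product, $e$ for the vector of ones, and $[h]$ for $\{1,\dots,h\}$. The Euclidean, $\ell_1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The slacks $s_i(x)=b_i-a_i^Tx$ are scaled so that $\max_{\mathcal F}s_i=1$. Neither this scaling nor an invertible affine change of variables affects any of the bounds.

## 2 The best D.C. bound

It is convenient to write the usual lifted matrix as $X=xx^T+\Sigma$. The linearization at $(x,\Sigma)$ of a polynomial $g$ of degree at most two is

$$
\Lambda(g)=g(x)+\tfrac12\nabla^2g\bullet\Sigma .
$$

The maps $\Lambda$ with $\Sigma\succeq0$ are exactly the linear functionals that have $\Lambda(1)=1$ and are nonnegative on squares of affine functions. A family $\mathcal G$ of quadratics that are nonnegative on $\mathcal F$ gives the relaxation

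$$
z(\mathcal G)=\min\{\Lambda(f)\,:\,\Sigma\succeq0,\ \Lambda(g)\ge0\text{ for all }g\in\mathcal G\}. \tag{1}
$$

The bound $z_{\rm DNN}$ corresponds to $\mathcal G=\{s_is_j: i,j\in[m]\}$.

By linear programming duality, an affine function with minimum zero on $\mathcal F$ is a nonnegative combination of the slacks. So is the constant $1=s_1+(1-s_1)$, and hence so is every affine function that is nonnegative on $\mathcal F$. The DNN constraints therefore imply $\Lambda(g)\ge0$ whenever $g$ is a product of two such functions. This applies in particular to $g_v$, which is the observation behind the theorem of [1].

Call a set $\mathcal V$ of nonzero vectors *admissible* if it is compact and contains a multiple of each $a_i$. Let $z_{\rm DC}(\mathcal V)$ be the best D.C. bound with directions from $\mathcal V$. The unit sphere gives $z_{\rm DC}$, and we write $z_{\rm DC}(A)$ for the bound given by $\{a_1,\dots,a_m\}$.

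**Lemma 1.** *Let $\mathcal G$ be either $\{s_is_j\}$ or $\{g_v:v\in\mathcal V\}$ with $\mathcal V$ admissible. Then the feasible set of (1) is compact, and each feasible point has $x\in\mathcal F$. Moreover, $f-z(\mathcal G)$ is a finite nonnegative combination of members of $\mathcal G$ and squares of affine functions.*

*Proof.* Let $\mathcal K$ be the cone of such combinations. In both cases $g_{a_i}\in\mathcal K$, so feasible points satisfy $0\le a_i^T\Sigma a_i\le g_{a_i}(x)$. This gives $x\in\mathcal F$, and it bounds $\Sigma$ because the $a_i$ span $\mathbb R^n$.

The cone $\mathcal K$ is generated by a compact set of polynomials, each with positive integral over $\mathcal F$, so it is closed. It thus suffices to show that $\Lambda(f-z(\mathcal G))\ge0$ for every linear functional $\Lambda$ that is nonnegative on $\mathcal K$. If $\Lambda(1)>0$, this follows from (1) after scaling. If $\Lambda(1)=0$, nonnegativity on squares forces $\Lambda(x_j)=0$ for all $j$, and $X=(\Lambda(x_ix_j))\succeq0$. Then $0\le\Lambda(g_{a_i})=-a_i^TXa_i$ for all $i$, so $X=0$ and $\Lambda=0$. □

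For finitely many directions, the next result is essentially the semidefinite formulation of [17].

**Theorem 1.** *If $\mathcal V$ is admissible, then $z_{\rm DC}(\mathcal V)$ is attained by an underestimator, and equals the minimum of $f(x)+Q\bullet\Sigma$ subject to $\Sigma\succeq0$ and*

$$
v^T\Sigma v\le g_v(x),\qquad v\in\mathcal V. \tag{2}
$$

*Proof.* Constraint (2) says that $\Lambda(g_v)\ge0$. Let $z$ be the stated minimum. For any feasible $(x,\Sigma)$ and any D.C. underestimator with directions in $\mathcal V$,

$$
\Lambda(f)\ge\Lambda(f_\alpha)\ge f_\alpha(x)\ge\min_{\mathcal F}f_\alpha ,
$$

so $z\ge z_{\rm DC}(\mathcal V)$. By Lemma 1, some $f_\alpha$ equals $z$ plus a sum of squares of affine functions. This $f_\alpha$ is convex and is bounded below by $z$. □

The constraints (2) are the secant inequalities used in [13]. If $x$ and $\Sigma$ are read as a mean and a covariance matrix, they are the Bhatia–Davis variance bound [5] in each direction. On symmetric polytopes, finitely many of them imply the rest.

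**Theorem 2.** *If $\mathcal F$ is centrally symmetric, then $z_{\rm DC}=z_{\rm DC}(A)$.*

*Proof.* Translate so that $\mathcal F=-\mathcal F$. Then (2) reads $v^TXv\le u(v)^2$, where $X=xx^T+\Sigma\succeq0$. Suppose that this holds for each $a_i$. By duality any $v$ can be written as $\sum_i\lambda_ia_i$ with $\lambda\ge0$ and $u(v)=\lambda^Tb$. Hence

$$
(v^TXv)^{1/2}\le\sum_i\lambda_i(a_i^TXa_i)^{1/2}\le\sum_i\lambda_iu(a_i)\le u(v).\qquad\square
$$

In dimension two or more, there is no polytope on which the D.C. and DNN bounds always agree.

**Theorem 3.** *For every $\mathcal F$ with $n\ge2$ there is an objective with $z_{\rm DC}<z_{\rm DNN}=z^*$.*

*Proof.* Let $s_1$ and $s_2$ define nonparallel facets and take $f=s_1s_2$, so that $z_{\rm DNN}=z^*=0$. If $z_{\rm DC}=0$, then by Lemma 1 the function $f$ is a sum of squares of affine functions and terms $\alpha_jg_{v_j}$. Each summand is nonnegative on $\mathcal F$, so it vanishes on both facets. But the zeros of a nonzero summand lie in two parallel hyperplanes. All summands are therefore zero, a contradiction. □

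As an example, take the hexagon $|x_1\pm x_2|\le3$, $|x_1|\le1$, and

$$
f(x)=(3+x_1+x_2)(3+x_1-x_2).
$$

Here $z_{\rm DNN}=z^*=0$ and $\bar z=16$. Let $x=(-1,0)$, and let $\Sigma_{22}=8$ be the only nonzero entry of $\Sigma$. This point satisfies (2) for the facet normals and has value $-4$. By Theorem 2, $z_{\rm DC}\le-4$, so $\rho\ge5/4$. We will see that no centrally symmetric polytope of any dimension is worse.

## 3 Two guarantees

Both guarantees start from a dual solution of the DNN relaxation. By Lemma 1 there is a symmetric nonnegative $m\times m$ matrix $W$ such that

$$
f-z_{\rm DNN}=\phi+(\text{a sum of squares}),\qquad \phi(x)=s(x)^TWs(x). \tag{3}
$$

Put $R=\bar z-z_{\rm DNN}>0$. Then (3) implies that $0\le\phi\le R$ on $\mathcal F$. For $\kappa\ge1$ define the increasing function

$$
\psi(\kappa)=1+\max_{0\le t\le1}(\kappa t-t^2)=\begin{cases}1+\kappa^2/4,&\kappa\le2,\\ \kappa,&\kappa\ge2.\end{cases}
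$$

**Lemma 2.** *Let $\mathcal V$ be admissible. If $\Lambda(\phi)\ge\phi(x)-\kappa\sqrt{R\phi(x)}$ whenever $\Sigma\succeq0$ and (2) holds, then $\bar z-z_{\rm DC}(\mathcal V)\le\psi(\kappa)R$.*

*Proof.* Write $\phi(x)=Rt^2$ with $0\le t\le1$. By (3),

$$
\Lambda(f)\ge z_{\rm DNN}+R(t^2-\kappa t)\ge\bar z-\psi(\kappa)R .
$$

The claim now follows from Theorem 1. □

We verify the hypothesis using the following estimate. For $j=1,2$, let $\ell_j$ be an affine function with gradient $v_j$, and suppose that $0\le\ell_j\le M_j$ on $\mathcal F$. If $x\in\mathcal F$, $\Sigma\succeq0$ and (2) holds for $v_j$ (equivalently, for $-v_j$), then $v_j^T\Sigma v_j\le\ell_j(x)(M_j-\ell_j(x))$. Since $\Lambda(\ell_1\ell_2)=\ell_1(x)\ell_2(x)+v_1^T\Sigma v_2$, the Cauchy–Schwarz inequality gives

$$
\Lambda(\ell_1\ell_2)\ge\ell_1(x)\ell_2(x)-\sqrt{\ell_1(x)\ell_2(x)(M_1-\ell_1(x))(M_2-\ell_2(x))}. \tag{4}
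$$

**Theorem 4.** *Let $\mathcal V$ consist of the rows of $A$ and the nonzero rows of $WA$. Then*

$$
\bar z-z_{\rm DC}(\mathcal V)\le\sqrt{2m}\,(\bar z-z_{\rm DNN}).
$$

*In particular, $\rho\le\sqrt{2m}$.*

*Proof.* Let $w_i(x)=(Ws(x))_i$, so that $\phi=\sum_is_iw_i$. Choose $x^i\in\mathcal F$ with $s_i(x^i)=1$. For every $y\in\mathcal F$,

$$
4R\ge4\phi\Big(\frac{x^i+y}2\Big)\ge2s(x^i)^TWs(y)\ge2w_i(y).
$$

Thus $0\le w_i\le2R$ on $\mathcal F$. Applying (4) to each product $s_iw_i$, and then Cauchy–Schwarz to the sum, we obtain

$$
\Lambda(\phi)\ge\phi(x)-\sum_{i=1}^m\sqrt{2R\,s_i(x)w_i(x)}\ge\phi(x)-\sqrt{2mR\,\phi(x)} .
$$

Since $m\ge2$ we have $\psi(\sqrt{2m})=\sqrt{2m}$, and Lemma 2 completes the proof. □

The *Minkowski asymmetry* $\sigma$ of $\mathcal F$ is the least number for which some $x^c\in\mathcal F$ satisfies

$$
T(x):=x^c-(x-x^c)/\sigma\in\mathcal F\qquad\text{for all }x\in\mathcal F .
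$$

It is classical that $1\le\sigma\le n$, and that $\sigma=1$ exactly when $\mathcal F$ is centrally symmetric [10].

**Theorem 5.** *If $\mathcal F$ has asymmetry $\sigma$, then $\bar z-z_{\rm DC}(A)\le\psi(\sigma)(\bar z-z_{\rm DNN})$. In particular, $\rho\le\psi(\sigma)$.*

*Proof.* With $x^i$ as in the previous proof,

$$
1-s_i(x)=s_i(x^i)-s_i(x)=\sigma\big(s_i(T(x))-s_i(T(x^i))\big)\le\sigma s_i(T(x)).
$$

Let $x'=T(x)\in\mathcal F$. Applying (4) to each product $s_is_j$ gives

$$
\Lambda(\phi)\ge\phi(x)-\sigma\sum_{i,j}W_{ij}\sqrt{s_i(x)s_j(x)s_i(x')s_j(x')}\ge\phi(x)-\sigma\sqrt{\phi(x)\phi(x')} .
$$

Since $\phi(x')\le R$, Lemma 2 applies. □

**Corollary 1.** *If $n\ge2$, then $\rho\le n$. The maximum of $\rho$ over centrally symmetric polytopes is $5/4$, attained by the hexagon of Section 2.*

## 4 Two worst-case constructions

The guarantees above use very particular directions. We now show that no other directions give better worst-case constants. By Theorem 1, it suffices to exhibit points $(x,\Sigma)$ of low value that satisfy (2) for every $v$. We begin with the simpler construction.

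**Theorem 6.** *For each $\kappa\ge1$, the supremum of $\rho$ over all instances with asymmetry at most $\kappa$ is $\psi(\kappa)$.*

*Proof.* Theorem 5 gives the upper bound. For the lower bound, set $\xi=\min\{1/3,\,1/(1+\kappa)\}$ and $\zeta=(1-\xi)/\kappa\ge\xi$. In $\mathbb R^{2N}$ define

$$
Z=\{x:0\le x\le e,\ \|x-\xi e\|_1\le2\sqrt N\},\qquad T(x)=(e-x)/\kappa,
$$

and let $\mathcal F$ be the convex hull of $Z\cup T(Z)$. The fixed point $x^c=e/(1+\kappa)$ of $T$ lies between $x$ and $T(x)$, and $T(T(x))$ lies between $x$ and $x^c$. Hence $T(\mathcal F)\subseteq\mathcal F$, and the asymmetry is at most $\kappa$.

Take $f(x)=\frac1N\sum_{i=1}^Nx_ix_{N+i}$. Since $x\ge0$ on $\mathcal F$, we have $z_{\rm DNN}\ge0$. Every point of $\mathcal F$ lies in the unit cube, within $\ell_1$ distance $2\sqrt N$ of some $te$ with $\xi\le t\le\zeta$. Therefore $\bar z\le\zeta^2+2/\sqrt N$.

We claim that (2) holds for every $v$ at

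$$
x=\xi e,\qquad\Sigma=\xi(1-\xi)\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
$$

Write $v=(v',v'')$. Choose a unit vector $\eta\in\mathbb R^N_+$ with $\sum_i\eta_i|v'_i-v''_i|=\|v'-v''\|$, and extend it by $\eta_{N+i}=\eta_i$. Let $\chi_i=1$ if $v_i>0$ and $\chi_i=0$ otherwise. The points with components

$$
x_i^+=\xi+\eta_i(\chi_i-\xi),\qquad x_i^-=\xi+\eta_i(1-\chi_i-\xi)
$$

belong to $Z$. The numbers $v_i(x_i^+-\xi)$ and $v_i(\xi-x_i^-)$ are $\xi\eta_i|v_i|$ and $(1-\xi)\eta_i|v_i|$ in some order. By Cauchy–Schwarz,

$$
g_v(x)\ge v^T(x^+-x)\cdot v^T(x-x^-)\ge\xi(1-\xi)\Big(\sum_{i=1}^{2N}\eta_i|v_i|\Big)^2\ge\xi(1-\xi)\|v'-v''\|^2=v^T\Sigma v,
$$

as claimed. It follows that $z_{\rm DC}\le\xi^2-\xi(1-\xi)$, so

$$
\rho\ge1+\frac{\xi(1-2\xi)}{\zeta^2+2/\sqrt N}.
$$

As $N\to\infty$ the right side tends to $1+\kappa^2/4$ if $\kappa\le2$, and to $\kappa$ if $\kappa\ge2$. □

To match Theorem 4 we must also control the number of inequalities.

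**Theorem 7.** *For every $\epsilon_0>0$ there is a constant $C$ with the following property. For each $m\ge C$ there is an instance of* QP *with $m$ inequalities, at most $C\sqrt m\log m$ variables and a concave objective, for which $z_{\rm DNN}=z^*$ and $\rho\ge(1-\epsilon_0)\sqrt{2m}$.*

The polytope will be built from two families of sets. A set from one family meets a set from the other in at most one point, which makes the DNN bound exact. Each family also covers many pairs of points, which makes the ranges $u(v)-l(v)$ large. A Ramsey graph reconciles these two requirements.

**Lemma 3.** *For $0<\epsilon<1/2$ there is an integer $\nu$ with the following property. Let $h\ge2$ be even, $N=\nu h^2$ and $k=\sqrt N$. Then there are nonnegative matrices $U$ and $V$, with $N$ rows each and at most $\nu^2h$ columns in total, and a subspace $L\subseteq\mathbb R^N$, such that:*

1. *The first column of each matrix is $e/k$, and all entries of $U^TV$ are at most one.*
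2. *$L$ is orthogonal to the columns of $U$ and $V$, has dimension $\nu(h-1)^2$, and contains a vector $y^*$ with all components $\pm1$.*
3. *If $\lambda\ge0$ satisfies $U^T\lambda\le e$ or $V^T\lambda\le e$, then $\lambda\le e$, and at most $\epsilon^2k$ components of $\lambda$ exceed $1/2$.*

*Proof.* Choose $\nu\ge4$ with $2\log_2\nu\le\epsilon^2\sqrt\nu$. By a theorem of Erdős [9], some graph on $[\nu]$ has no clique or stable set with more than $2\log_2\nu$ vertices. Index the rows of $U$ and $V$ by $[h]\times[h]\times[\nu]$. Apart from $e/k$, the columns of $U$ and $V$ are, respectively, the indicator vectors of the sets

$$
\{i\}\times[h]\times P\qquad\text{and}\qquad[h]\times\{j\}\times S .
$$

Here $i,j\in[h]$, $P$ ranges over the cliques of size one or two, and $S$ ranges over the stable sets of size one or two. There are $2+h\big(2\nu+\binom\nu2\big)\le\nu^2h$ columns in all. Part 1 holds because $|P\cap S|\le1$, each set has at most $2h\le k$ elements, and $e^Te=k^2$.

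Regard a vector in $\mathbb R^N$ as $\nu$ matrices of size $h\times h$. Let $L$ consist of the vectors for which each of these matrices has zero row and column sums. Part 2 then holds with $y^*_{ij\ell}=(-1)^{i+j}$.

Suppose that $U^T\lambda\le e$. Every index lies in one of the sets defining $U$, so $\lambda\le e$. Two indices $(i,j,\ell)$ and $(i,j',\ell')$ lie in a common set if $\ell$ and $\ell'$ are equal or adjacent. For fixed $i$, the components exceeding $1/2$ therefore have distinct third indices, and these form a stable set. There are thus at most $2h\log_2\nu\le\epsilon^2k$ such components. The argument for $V$ is the same, with $j$ fixed and cliques in place of stable sets. □

The next lemma serves only to reduce the number of variables. It is the standard restricted isometry argument [7], [11, Proposition 3.5], applied inside a subspace.

**Lemma 4.** *Let $L\subseteq\mathbb R^N$ be a nonzero subspace, $N\ge2$, $J\in[N]$ and $0<\epsilon<1$. Put $d=\lceil8\epsilon^{-2}(J\ln N+2)\rceil$. Then there is a $d\times N$ matrix $\Phi$ with rows in $L$ such that*

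$$
\|\Phi\|_F^2\ge(1-\epsilon)\dim L,\qquad\|\Phi\gamma\|\le(1+\epsilon)\big(\|\gamma\|+\|\gamma\|_1/\sqrt J\big)\quad\text{for all }\gamma .
$$

*Proof.* Let $\Phi=\Gamma\Pi/\sqrt d$, where $\Gamma$ is a standard Gaussian matrix and $\Pi$ is the orthogonal projection onto $L$. Then $d\|\Phi\|_F^2$ is chi-squared with $d\dim L$ degrees of freedom. By Chebyshev's inequality, the first requirement fails with probability at most $2/(\epsilon^2d)\le1/8$.

A standard Gaussian $d\times J$ matrix has operator norm above $\sqrt d+\sqrt J+t$ with probability at most $\exp(-t^2/2)$ [8, Theorem II.13]. Take $t=\epsilon\sqrt d/2\ge\sqrt J$, and apply this to the restriction of $\Gamma$ to the image under $\Pi$ of each $J$-dimensional coordinate subspace. Except with probability at most $N^J\exp(-\epsilon^2d/8)\le\exp(-2)$, we get $\|\Phi\gamma\|\le(1+\epsilon)\|\gamma\|$ for all $\gamma$ with at most $J$ nonzero components.

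Fix $\Phi$ with both properties. Split an arbitrary $\gamma$ into blocks of $J$ components, in order of decreasing magnitude. The first block has norm at most $\|\gamma\|$. Each later block has norm at most $J^{-1/2}$ times the $\ell_1$ norm of its predecessor. The triangle inequality gives the result. □

*Proof of Theorem 7.* Fix $0<\epsilon<1/2$. Take $U$, $V$, $L$ and $y^*$ from Lemma 3, with $h$ large enough that $J=\lceil2k/\epsilon^2\rceil\le N$. Take $\Phi$ from Lemma 4, and let $L'\subseteq L$ be spanned by $y^*$ and the rows of $\Phi$. The instance has variables $x=(t,r,y)$, where $y$ ranges over the Euclidean space $L'$:

$$
\begin{array}{ll}
\min&-\|y\|^2\\
\text{s.t.}&p:=Ut+y\ge0,\quad q:=Vr-y\ge0,\\
&t\ge0,\quad r\ge0,\quad e^Tt+e^Tr\le1 .
\end{array}
$$

The feasible set is bounded and has nonempty interior. There are at most $2N+\nu^2h+1$ inequalities, and $\bar z=0$.

We first compute the DNN bound. Put $\tau=e^Tt$ and $\tau'=e^Tr$. By part 2 of Lemma 3, $p^Tq=t^TU^TVr-\|y\|^2$, and therefore

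$$
\tfrac14-\|y\|^2=p^Tq+t^T(ee^T-U^TV)r+\tfrac14(1-\tau-\tau')(1+\tau+\tau')+\tfrac14(\tau-\tau')^2 .
$$

By part 1, the right side is a square plus a nonnegative combination of products of affine functions that are nonnegative on $\mathcal F$. Hence $z_{\rm DNN}\ge-1/4$. Let $x^0$ be the point with $t_1=r_1=1/2$ and all other variables zero, at which $p=q=e/(2k)$. Changing $y$ to $y^*/(2k)$ gives a feasible point of value $-1/4$. Thus $z_{\rm DNN}=z^*=-1/4$.

Next let $\Sigma$ be zero outside the $y$ block, and on that block let it be

$$
\theta\,\Phi^T\Phi,\qquad\theta=\frac{1-\epsilon}{2k(1+\epsilon)^4}.
$$

We claim that $(x^0,\Sigma)$ satisfies (2) for every $v\ne0$. After scaling $v$ and possibly changing its sign, we may assume that

$$
u(v)-l(v)=1,\qquad\delta:=v^Tx^0-l(v)\le\tfrac12 ,
$$

so that $g_v(x^0)=\delta(1-\delta)$. Expressing $v^Tx-l(v)$ in terms of the slacks gives

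$$
v^Tx-l(v)=\lambda^Tp+\mu^Tq+\beta(t,r), \tag{5}
$$

where $\lambda,\mu\ge0$, and $\beta$ is affine and nonnegative on $\mathcal F$. The $y$ part of $v$ is the projection of $\gamma=\lambda-\mu$ onto $L'$, so $v^T\Sigma v=\theta\|\Phi\gamma\|^2$.

Evaluating (5) at $x^0$ shows that $\|\lambda\|_1+\|\mu\|_1\le2k\delta$. Evaluating it at the feasible points where $y=0$ and $(t,r)$ is a coordinate vector shows that $U^T\lambda\le e$ and $V^T\mu\le e$. By part 3 of Lemma 3, all components of $\lambda$ and $\mu$ lie in $[0,1]$, and at most $2\epsilon^2k$ of them exceed $1/2$. A component $a$ satisfies $a^2\le a/2$ if $a\le1/2$, and $a^2\le a\le(a+1)/2$ in any case. Hence

$$
\|\gamma\|^2\le\|\lambda\|^2+\|\mu\|^2\le\min\{2k\delta,\ k\delta+\epsilon^2k\}\le B:=\frac{2k\delta(1-\delta)}{1-\epsilon}.
$$

For the last inequality, use the first term of the minimum if $\delta\le\epsilon$. If $\delta>\epsilon$, the second term is at most $(1+\epsilon)k\delta\le B$. We also have $\|\gamma\|_1^2/J\le2k\epsilon^2\delta^2\le\epsilon^2B$. Lemma 4 now yields

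$$
v^T\Sigma v\le\theta(1+\epsilon)^4B=\delta(1-\delta),
$$

which proves the claim.

By Theorem 1, $z_{\rm DC}\le-\theta\|\Phi\|_F^2\le-\theta(1-\epsilon)k^2(1-1/h)^2$, and so

$$
\rho=-4z_{\rm DC}\ge2k\,\frac{(1-\epsilon)^2}{(1+\epsilon)^4}\Big(1-\frac1h\Big)^2 .
$$

Choose $\epsilon$ so that $(1-\epsilon)^2/(1+\epsilon)^4>1-\epsilon_0$. Given a large $m$, take the largest even $h$ with $2\nu h^2+\nu^2h+1\le m$, and repeat inequalities until there are exactly $m$. Since $\nu$ is fixed, $2k/\sqrt{2m}\to1$ as $m\to\infty$. The number of variables is at most $\nu^2h+d+1=O(\sqrt m\log m)$. □

**Corollary 2.** *The supremum of $\rho$ over instances with $m$ inequalities is $(1-o(1))\sqrt{2m}$. Over instances with at most $n$ variables, $n\ge2$, it is at most $n$ and is $\Omega(n/\log n)$.*

*Proof.* Combine Theorems 4 and 7 with Corollary 1. For the last assertion take $\epsilon_0=1/2$, and let $m$ be the integer part of a sufficiently small constant times $(n/\log n)^2$. □

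We do not know whether the logarithm in Corollary 2 can be removed.

## 5 Applications

We apply the results to two familiar feasible sets. The first is the box $0\le x\le e$, where the D.C. underestimators with coordinate directions are the αBB underestimators considered in [1]. For these directions (2) reads $X_{ii}\le x_i$, so $z_{\rm DC}(A)$ is the bound called $z_{\rm SDP}$ in [1]. Theorems 2 and 5 then give the following.

**Corollary 3.** *On the box, the best D.C. bound equals the best αBB bound $z_{\rm SDP}$, and*

$$
z_{\rm DNN}-z_{\rm SDP}\le\tfrac15(\bar z-z_{\rm SDP}).
$$

Thus the column "SDP" in [1, Table 1] also gives the gap left by the best possible D.C. underestimator, about 6% on average. Adding eigenvectors of $Q$, or any other directions, cannot reduce it.

The worst ratio on boxes is close to the value $5/4$ for all symmetric polytopes. For $f(x)=x_1x_2+(1-x_1)x_3$ we have $z_{\rm DNN}=0$ and $\bar z=1$. Take

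$$
x_1=\tfrac12,\qquad x_2=x_3=\tfrac{2-\sqrt2}4,\qquad\Sigma=ww^T,\qquad w=\big(\tfrac12,-\tfrac1{\sqrt8},\tfrac1{\sqrt8}\big)^T.
$$

This point satisfies $\Sigma_{ii}=x_i(1-x_i)$ and has value $(1-\sqrt2)/2$, so $\rho\ge(1+\sqrt2)/2>1.207$. We have not determined the exact constant for boxes.

The second feasible set is the simplex $\{x\in\mathbb R^m_+:e^Tx=1\}$, regarded as a polytope of dimension $m-1$ in its affine hull, with $f(x)=x^TQx$. Write $x(S)=\sum_{i\in S}x_i$ for $S\subseteq[m]$.

Here the choice of directions matters a great deal. Let $m$ be even, $|S|=m/2$ and $f(x)=x(S)\,x([m]\setminus S)$, so that $z_{\rm DNN}=0$ and $\bar z=1/4$. Let $w$ be $1$ on $S$ and $-1$ elsewhere. The point $x=e/m$, $\Sigma=(m-1)m^{-2}ww^T$ satisfies (2) for the facet normals and has value $\bar z-(m-1)/4$. The facet normals alone can therefore lose the full factor $m-1$ permitted by Theorem 5. By Theorem 4, adding $m$ suitable directions always brings the factor down to at most $\sqrt{2m}$.

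The best directions on the simplex are tied to a hard combinatorial problem. The *cut cone* is generated by the matrices $D^S$, $S\subseteq[m]$, where $D^S_{ij}=1$ if exactly one of $i,j$ is in $S$, and $D^S_{ij}=0$ otherwise. It consists of the distance matrices of $m$ points in $\ell_1$, and testing membership in it is NP-complete [4].

**Theorem 8.** *Let $\mathcal F$ be the simplex, and let $Q$ be nonnegative with zero diagonal, so that $z_{\rm DNN}=z^*=0$. Then $z_{\rm DC}=0$ if and only if $Q$ belongs to the cut cone. Consequently it is NP-hard to decide whether $z_{\rm DC}=z_{\rm DNN}$.*

*Proof.* If $v$ is the indicator vector of a proper nonempty subset $S$, then on the simplex $2g_v(x)=2x(S)(1-x(S))=x^TD^Sx$. So if $Q$ is in the cut cone, the zero function is a D.C. underestimator.

Conversely, suppose that $z_{\rm DC}=0$. By Lemma 1, $f$ is a sum of squares of affine functions and terms $\alpha_jg_{v_j}$ with $\alpha_j>0$. Since $f$ vanishes at the vertices, so does each summand. The squares are then identically zero on the simplex. Each $v_j^Tx$ takes only the values $l(v_j)$ and $u(v_j)$ at the vertices, so $g_{v_j}$ is a positive multiple of some $x^TD^Sx$. Two quadratic forms that agree on the simplex are equal, and therefore $Q$ lies in the cut cone. □

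## References

[1] K.M. Anstreicher. On convex relaxations for quadratically constrained quadratic programming. *Math. Prog.*, 136:233–251, 2012. (The table number refers to the preprint of July 2010.)

[2] K.M. Anstreicher and S. Burer. D.C. versus copositive bounds for standard QP. *J. Global Optim.*, 33:299–312, 2005.

[3] Y. Ao and Y. Xia. The optimal D.C. bound is dominated by the reciprocal of the Lovász theta number. arXiv:2611.29895, 2026.

[4] D. Avis and M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks*, 21:595–617, 1991.

[5] R. Bhatia and C. Davis. A better bound on the variance. *Amer. Math. Monthly*, 107:353–357, 2000.

[6] I.M. Bomze. Branch-and-bound approaches to standard quadratic optimization problems. *J. Global Optim.*, 22:17–37, 2002.

[7] E.J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51:4203–4215, 2005.

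[8] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.

[9] P. Erdős. Some remarks on the theory of graphs. *Bull. Amer. Math. Soc.*, 53:292–294, 1947.

[10] B. Grünbaum. Measures of symmetry for convex sets. In *Convexity*, Proc. Sympos. Pure Math. 7, pages 233–270. AMS, 1963.

[11] D. Needell and J.A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26:301–321, 2009.

[12] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Prog.*, 86:463–473, 1999.

[13] A. Saxena, P. Bonami, and J. Lee. Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Prog.*, 124:383–411, 2010.

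[14] H.D. Sherali and W.P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1998.

[15] S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Prog.*, 57:279–311, 1992.

[16] Y. Ye. Approximating quadratic programming with bound and quadratic constraints. *Math. Prog.*, 84:219–226, 1999.

[17] X. Zheng, X. Sun, and D. Li. Nonconvex quadratically constrained quadratic programming: best D.C. decompositions and their SDP representations. *J. Global Optim.*, 50:695–712, 2011.
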